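# Random Contacts Improve the Approximability of Mobility-Aware Caching in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Song and Letaief gave a 1/2-approximation for placing coded file segments in the caches of mobile users. Later results on multi-coverage imply the ratio $\alpha_K-\varepsilon$, where $\alpha_K=1-K^Ke^{-K}/K!\approx 1-1/\sqrt{2\pi K}$ and every file needs at least $K$ segments. We show that random contacts permit a better ratio. Suppose that any two users meet before the deadline with probability at most $q$. We give a deterministic algorithm, polynomial in the numbers of users, files and segments, whose ratio exceeds $\alpha_K$ for every $K$ and every $q<1$. We also prove a hardness bound. Unless P = NP, the best possible ratio for fixed $q$ and $K\to\infty$ is
$$1-\frac{1-\sqrt{1-q}+o(1)}{\sqrt{2\pi K}}$$
in two cases: for every $q$ when a contact carries one segment, and for arbitrary contact capacities when $q\ge 2\sqrt2-2$. For one segment per contact, we also determine the optimal constant at every finite file size, up to an additive term bounded by the value of a user's own cache.

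## I. Introduction

A mobile user who finds a requested file in nearby devices does not need to fetch it from a base station. The traffic saved by such device-to-device (D2D) delivery depends on who stores what and on who meets whom. Wang *et al.* [1] formulated the resulting placement problem with Poisson contacts and fountain-coded files. They proved that its objective is monotone submodular, so that a greedy algorithm attains half of the optimum.

That guarantee makes no use of the contact statistics. Yet random contacts should make approximation easier. Rounding a fractional placement loses value because it adds variance to the number of segments a user collects. When contacts are uncertain, the optimal placement already suffers part of this variance. This paper quantifies the effect.

### A. Related Works

A follow-up to [1] includes random contact durations and again obtains the ratio 1/2 [2]. Deng *et al.* [3] study a cost-minimization variant. For fixed topologies, concave relaxations and pipage rounding [6] give $1-1/e$ [4], [5]. General algorithms for submodular maximization over a matroid [7], [8] give $1-1/e-\varepsilon$ for the problem of [1].

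The closest work concerns multi-coverage. Barman, Fawzi, Ghoshal and Gürpınar [9] obtained $\alpha_K$ when each element counts up to $K$ times. Barman, Fawzi and Fermé [10] extended this to concave rewards and matroid constraints, and proved matching NP-hardness. Fahrbach *et al.* [11] recently accelerated the method. Splitting cache variables into unit variables and sampling the contacts turns the problem of [1] into multi-coverage over a partition matroid. We therefore regard $\alpha_K-\varepsilon$ as the guarantee to beat.

The framework of [10] also covers a special case with random contacts: all nonzero contact probabilities are equal, a device stores at most one segment per file, and requesters have no cache. Our constant $\rho_k(q)$ is its Poisson concavity ratio for that case. With unequal contact rates, several segments per device, or a requester's own cache, the reward is no longer a function of a single count. The hardness result of [10] also does not impose the common popularity and equal caches of [1].

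We take the use of convex order from [9], [10]. Choosing the relaxation according to the current point follows the round-or-cut idea [21], implemented here by online gradient ascent [15]. Our reduction combines Feige's partition systems [12] with the color symmetry used by Feige *et al.* for the domatic number [13].

### B. Contributions

- We prove an NP-hardness bound $\rho_k(q)$ within the model of [1], for every file size $k$, cache size and contact probability $q$ (Theorem 1).
- For the full model, we give a deterministic algorithm that beats $\alpha_K$ whenever $q<1$ (Theorem 2). For large $K$, it multiplies the loss $1-\alpha_K$ by at most $c(q)+o(1)$, for an explicit $c(q)<1$. This factor is optimal for $q\ge2\sqrt2-2$.
- For one segment per contact, the algorithm attains $\rho_k(q)$ up to an additive own-cache term. A variant attains the optimal loss factor $1-\sqrt{1-q}$ as $K\to\infty$, for every fixed $q<1$ and with no additive term (Theorem 3).

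### C. Organization

Section II gives the model and the hardness bound. Section III presents the algorithm, and Section IV treats one segment per contact. Section V evaluates the constants and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. User Mobility Model

We use the model of [1], with $N_u$ users. Before the deadline $T^d$, users $i\ne j$ meet $M_{ij}$ times. These counts are Poisson with means $\mu_{ij}=\lambda_{ij}T^d$, and are independent for different pairs. Throughout, $q\in(0,1]$ satisfies
$$\Pr[M_{ij}\ge1]=1-e^{-\mu_{ij}}\le q\quad(i\ne j),\qquad\text{and}\qquad s=\sqrt{1-q}.$$
As in [1], infinite rates are allowed; they require $q=1$.

### B. Caching Strategy and File Delivery Model

There are $N_{file}$ files. File $f$ has request probability $p_f$ and can be recovered from any $K_f$ coded segments. Put $w_f=p_f/K_f$, $K=\min_fK_f$ and $K_{\max}=\max_fK_f$. Number the files so that $w_1\ge w_2\ge\cdots$.

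User $j$ stores $x_{jf}$ segments of file $f$, and at most $C\ge1$ segments in total. One contact carries up to $B_{ij}\ge1$ segments from $j$ to $i$; a link that carries nothing is treated as having $\mu_{ij}=0$. Write $W_{ij}=B_{ij}M_{ij}$. Since a user can read its own cache, $W_{ii}=\infty$.

### C. Problem Formulation

A *placement* is an integer point of
$$P=\Big\{x:\ 0\le x_{jf}\le K_f,\ \ \sum_fx_{jf}\le C\ \text{ for all } j\Big\}.$$
The goal is to maximize the data offloading ratio
$$g(x)=\frac1{N_u}\sum_{i,f}w_fh_{if}(x),\qquad h_{if}(x)=\mathbb E\min\Big(K_f,\sum_j\min(W_{ij},x_{jf})\Big).$$

Let OPT be the optimum. Let $\delta=\max_{x\in P}\sum_fw_fx_{1f}$ be the best ratio of a user who meets nobody. Then $w_1\le\delta\le\mathrm{OPT}$. As in [1], running times count arithmetic operations, treat Poisson probabilities as available, and may depend polynomially on $K_{\max}$.

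### D. Approximation Constants and Hardness

All random summands below are independent, and $\mathbb N$ includes $0$. Define
$$\varphi_k(t)=\mathbb E\min(k,\mathrm{Poi}(t)),\qquad H_k(A,N)=\mathbb E\min(k,A+\mathrm{Bin}(N,q)).$$
The function $\varphi_k$ is strictly increasing and strictly concave, and $\varphi_k(k)=k\alpha_k$. Hence $\varphi_k(t)\ge\alpha_k\min(k,t)$. The sequence $\alpha_k$ is increasing [9], and Stirling's formula gives $\alpha_k\ge1-1/\sqrt{2\pi k}>1/2$.

**Definition 1.** A triple $(u_0,u_1,u_2)$ is a *certificate* if
$$H_k(A,N)\le u_0+u_1A+u_2qN\qquad\text{for all }A,N\in\mathbb N.\tag{1}$$
For $a,m\ge0$, let $\Psi_k(a,m)$ be the infimum of $u_0+u_1a+u_2m$ over all certificates.

The coefficients of a certificate are nonnegative. A slope above $1$ may be replaced by $1$, because $H_k(A,N)\le A+H_k(0,N)$ and $H_k(A,N)\le H_k(A,0)+qN$. Thus $\Psi_k$ is Lipschitz. It is positive away from the origin, and $\Psi_k(a,m)\le\min(k,a+m)$.

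**Definition 2.** Let
$$\rho_k(q)=\inf_{n\ge1}\frac{\varphi_k(nq)}{H_k(0,n)},\qquad r_k(q)=\inf_{b,\theta,m}\frac{\mathbb E\min\big(k,\ b+\mathrm{Bin}(b+1,\theta)+\mathrm{Poi}(m)\big)}{\Psi_k\big(b+(b+1)\theta,\ m\big)}.$$
Here $n$ is an integer, and $b\in\mathbb N$, $\theta\in[0,1]$ and $m\ge0$ are not all zero. Also let
$$c(q)=\begin{cases}1-s,&q\ge2\sqrt2-2,\\[2pt] \frac{\sqrt2-1}{2}\left(s+\frac1s\right),&q<2\sqrt2-2.\end{cases}$$

**Proposition 1.** We have $\alpha_k\le r_k(q)\le\rho_k(q)$, and the first inequality is strict if $q<1$. Uniformly in $q$,
$$\rho_k(q)=1-\frac{1-s}{\sqrt{2\pi k}}+O(1/k),\qquad r_k(q)\ge1-\frac{c(q)}{\sqrt{2\pi k}}-O(1/k).$$

*Proof.* See Appendix C. ∎

**Theorem 1.** Fix integers $k,C\ge1$, and fix $q\in(0,1]$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a placement with
$$g(x)\ge(\rho_k(q)+\varepsilon)\,\mathrm{OPT}-\delta/\varepsilon.$$
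This holds even if all $K_f=k$, all files are equally popular, all $B_{ij}=1$, and each pair of users meets with probability $0$ or $q$. In particular, the ratio $\rho_k(q)+\varepsilon$ is NP-hard to achieve.

*Proof.* See Appendix A. ∎

## III. Certificate-Based Algorithm for Mobility-Aware Caching

**Theorem 2.** There is a deterministic algorithm, polynomial in $N_u$, $N_{file}$, $K_{\max}$ and $1/\varepsilon$, that on every instance with contact probabilities at most $q$ returns a placement with
$$g(x)\ge\Big(\min_fr_{K_f}(q)-\varepsilon\Big)\mathrm{OPT}.$$

By Proposition 1, the minimum is at least $\min(r_K(q),\alpha_{K+1})$, which exceeds $\alpha_K$ when $q<1$.

### A. Convex Order and Rounding

Write $Y\preceq Y'$ if $\mathbb E\chi(Y)\ge\mathbb E\chi(Y')$ for every concave $\chi$. This order is preserved under sums of independent variables.

**Lemma 1.**

(a) Let $Y$ take values in $\{0,\dots,x\}$. If $\xi_1,\dots,\xi_x$ are independent Bernoulli variables with $\mathbb E\xi_l=\Pr[Y\ge l]$, then $\sum_l\xi_l\preceq Y$.

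(b) Let $W$ be Poisson or identically $\infty$. Let $X$ be independent of $W$ with values in $\{n,n+1\}\subset\mathbb N$. Then $Y=\min(W,X)$ satisfies $Y\preceq\mathrm{Poi}(\mathbb EY)$. This includes every Bernoulli variable $Y$.

(c) (Hoeffding [16].) A sum $Y$ of $n$ independent Bernoulli variables satisfies $Y\preceq\mathrm{Bin}(n,\mathbb EY/n)$.

*Proof.* (a) The increments $d_l=\chi(l)-\chi(l-1)$ are nonincreasing. Hence
$$\chi\Big(\sum_l\xi_l\Big)-\chi(0)=\sum_l\xi_l\,d_{1+\xi_1+\dots+\xi_{l-1}}\ge\sum_l\xi_ld_l.$$
The right side has mean $\mathbb E\chi(Y)-\chi(0)$.

(b) We use the sign-change argument of [20]. Assume $\mathbb EY>0$ and put $\pi_l=\Pr[\mathrm{Poi}(\mathbb EY)=l]$. Since $\mathbb EY\le\mathbb EW$, the ratio $\Pr[W=l]/\pi_l$ is nondecreasing in $l$. The probability $\Pr[Y=l]$ equals $\Pr[W=l]$ for $l<n$, is at least $\Pr[W=l]$ for $l=n$, and vanishes for $l>n+1$. So $\{l:\Pr[Y=l]>\pi_l\}$ is an interval.

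If this interval is empty, the two laws agree. Otherwise, subtract from $\chi$ its secant through the endpoints of the interval, or a supporting line if the interval is a single point. The result $\tilde\chi$ is nonnegative on the interval and nonpositive outside it. Because the means agree,
$$\mathbb E\chi(Y)-\sum_l\pi_l\chi(l)=\sum_l(\Pr[Y=l]-\pi_l)\tilde\chi(l)\ge0.\qquad∎$$

For $y\in P$, round each entry independently to $X_{jf}\in\{\lfloor y_{jf}\rfloor,\lceil y_{jf}\rceil\}$ with mean $y_{jf}$. Put $R_{if}(y)=\mathbb Eh_{if}(X)$ and $R(y)=\mathbb Eg(X)$. The next lemma is a simple case of pipage rounding [6].

**Lemma 2.** In polynomial time one can compute $R(y)$ and a placement $x$ with $g(x)\ge R(y)$.

*Proof.* Each $R_{if}$ is computed by successive convolution, as in [1]. Each $h_{if}$ involves only one entry of user $j$. So, with the other users fixed, $R$ is affine and nondecreasing in the fractional parts of user $j$'s entries. These parts sum to at most the integer $C-\sum_f\lfloor y_{jf}\rfloor$. Round up the fractional entries with the largest coefficients, as far as this integer allows, and round the rest down. This does not decrease $R$. Repeat for each user. ∎

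### B. Problem Reformulation

At each $y\in P$ we construct a concave upper bound on $g$. For each pair $(i,f)$ we choose a set $L$ of users that contains $i$. We condition on the contacts of users in $L$, and average over the other contacts. The default choice is
$$L=\{i\}\cup\{j\ne i:\ B_{ij}\ge2\text{ and }y_{jf}>1\}.\tag{2}$$
Define
$$a(x)=\sum_{j\in L}\min(W_{ij},x_{jf}),\qquad m(x)=\sum_{j\notin L}\mathbb E\min(W_{ij},x_{jf}).$$
The first quantity is random and the second is not.

For each value of $a(y)$, choose $u_0\ge0$ and $u_1,u_2\in[0,1]$ to minimize $u_0+u_1a(y)+u_2m(y)$. The constraints are (1) with $k=K_f$, restricted to $A\le K_f$ and $N\le N_uK_f$. With these random coefficients, set
$$U^y_{if}(x)=\mathbb E\big[u_0+u_1a(x)+u_2m(x)\big],\qquad U^y=\frac1{N_u}\sum_{i,f}w_fU^y_{if}.$$

**Lemma 3.** For any choice of the sets $L$, the function $U^y$ is nonnegative and concave on $P$, and it has a supergradient at $y$ with entries in $[0,w_1]$. Every placement $x$ satisfies $U^y(x)\ge g(x)$. Moreover,
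$$U^y_{if}(y)\le\mathbb E\,\Psi_{K_f}(a(y),m(y)).\tag{3}$$

*Proof.* Nonnegativity and concavity are immediate. The function $U^y_{if}$ is a sum of functions of single coordinates. Its right derivative in $x_{jf}$ at $y$ is $\mathbb E[u_1\mathbf 1\{W_{ij}>y_{jf}\}]$ for $j\in L$, and $\mathbb E[u_2]\Pr[W_{ij}>y_{jf}]$ otherwise. Both lie in $[0,1]$, which gives the supergradient. Inequality (3) holds because every certificate with slopes at most $1$ is feasible in the minimization.

Now fix a placement $x$ and condition on $(W_{ij})_{j\in L}$. This fixes the coefficients and the integer $A=a(x)$. By Lemma 1(a), the conditional value of $h_{if}(x)$ does not decrease if each $\min(W_{ij},x_{jf})$ with $j\notin L$ is replaced by $x_{jf}$ independent Bernoulli variables. Each of these has some mean $p\le q$, so it is a product $\mathrm{Ber}(q)\,\mathrm{Ber}(p/q)$.

Their total is therefore $\mathrm{Bin}(N,q)$ for a random $N\le N_uK_f$ with $q\,\mathbb EN=m(x)$. The conditional value is at most
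$$\mathbb EH_{K_f}(A,N)\le u_0+u_1A+u_2m(x).$$
For $A>K_f$, this follows from the constraints with $A=K_f$. Averaging gives $h_{if}(x)\le U^y_{if}(x)$. ∎

**Lemma 4.** With the choice (2), $R_{if}(y)\ge r_{K_f}(q)\,U^y_{if}(y)$.

*Proof.* For integer or infinite $W$, the mean of $\min(W,X_{jf})$ over the rounding is $\min(W,y_{jf})$. If $j\notin L$, then either $B_{ij}=1$ or $\min(W_{ij},X_{jf})$ is Bernoulli. Lemma 1(b) therefore gives
$$\sum_{j\notin L}\min(W_{ij},X_{jf})\preceq\mathrm{Poi}(m(y)).\tag{4}$$

Condition on $(W_{ij})_{j\in L}$. A user $j\in L$ contributes the constant $W_{ij}$ if $W_{ij}\le y_{jf}$. Otherwise it contributes $\lfloor y_{jf}\rfloor$ plus a Bernoulli variable. Let $b$ be the sum of all the constant parts.

Since $\lfloor y_{jf}\rfloor\ge1$ for $j\in L\setminus\{i\}$, there are at most $b+1$ Bernoulli variables. Pad them with zeros and apply Lemma 1(c). The contribution of $L$ is then $\preceq b+\mathrm{Bin}(b+1,\theta)$, where $b+(b+1)\theta=a(y)$. By (4) and Definition 2, the conditional value of $R_{if}(y)$ is at least $r_{K_f}(q)\Psi_{K_f}(a(y),m(y))$. Average and use (3). ∎

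### C. The Placement Algorithm

Let $P'\subseteq P$ be nonempty and obtained by imposing integer lower bounds on some entries. For Theorem 2 we take $P'=P$.

**Algorithm 1.**

1. Set $J=\lceil2N_uN_{file}K_{\max}/\varepsilon\rceil$ and $\eta=K_{\max}/(Jw_1)$. Choose $z_1\in P'$.
2. For $t=1,\dots,J^2$:
   - Round the entries of $z_t$ down to multiples of $1/J$, obtaining $y_t\in P'$.
   - Compute the supergradient $\nabla_t$ of $U^{y_t}$ at $y_t$ given by Lemma 3.
   - Let $z_{t+1}$ be the Euclidean projection of $z_t+\eta\nabla_t$ onto $P'$.
3. Apply Lemma 2 to the point $y_t$ with the largest $R(y_t)$.

**Lemma 5.** For every $x'\in P'$ there is a $t$ with $U^{y_t}(y_t)\ge U^{y_t}(x')-\varepsilon\,\mathrm{OPT}$.

*Proof.* We follow [15]. Put $D=N_uN_{file}$. Projection does not increase the distance to $x'$, so
$$\langle\nabla_t,x'-z_t\rangle\le\frac{\|x'-z_t\|^2-\|x'-z_{t+1}\|^2}{2\eta}+\frac\eta2Dw_1^2.$$
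Since $\|x'-z_1\|^2\le DK_{\max}^2$, the average of the left side over $t$ is at most $DK_{\max}w_1/J$. Also $\langle\nabla_t,z_t-y_t\rangle\le Dw_1/J$. By concavity, the average of $U^{y_t}(x')-U^{y_t}(y_t)$ is at most $\varepsilon w_1\le\varepsilon\,\mathrm{OPT}$. ∎

*Proof of Theorem 2.* Let $x'$ be an optimal placement. By Lemmas 3 and 5, some $t$ has $U^{y_t}(y_t)\ge(1-\varepsilon)\mathrm{OPT}$. Lemmas 4 and 2 give the ratio. The running time is bounded next. ∎

### D. Complexity Analysis

On the grid, $a(y_t)$ takes at most $N_uK_{\max}J+1$ values. Its distribution, jointly with any one event $\{W_{ij}>y_{jf}\}$, is found by convolution. Each value requires a linear program with three variables and $O(N_uK_{\max}^2)$ constraints. The projection separates by user into projections onto a box with one sum constraint. All $J^2$ iterations thus take polynomial time, although the bound is much larger than that of the greedy algorithm in [1].

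## IV. Mobility-Aware Caching with One Segment per Contact

When all $B_{ij}=1$, as in most simulations of [1], the choice (2) gives $L=\{i\}$. Only the requester's own cache then separates the guarantee from the hardness bound.

**Theorem 3.** Suppose that all $B_{ij}=1$ and all contact probabilities are at most $q$.

(a) With $\rho=\min_f\rho_{K_f}(q)$, Algorithm 1 returns a placement with
$$g(x)\ge\rho\,\big(\mathrm{OPT}-(1-q)\delta\big)-\varepsilon\,\mathrm{OPT}.$$

(b) For fixed $q<1$ and $K\ge2$, a deterministic polynomial-time variant has ratio at least
$$1-\frac{1-\sqrt{1-q}}{\sqrt{2\pi K}}-O_q\big(K^{-2/3}\log K\big).$$

### A. Files of Any Size

*Proof of Theorem 3(a).* Let $k=K_f$. Keeping each of $A$ sure segments with probability $q$ loses at most $(1-q)A$ in expectation. Hence
$$H_k(A,N)\le H_k(0,A+N)+(1-q)A\le\frac{\varphi_k(A+qN)}\rho+(1-q)A.$$
The right side is concave in $(A,qN)$, so its tangent planes are certificates. Therefore $\Psi_k(a,m)\le\varphi_k(a+m)/\rho+(1-q)a$.

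Here $a(y)=y_{if}$. By (4), Lemma 1(b) and (3),
$$R_{if}(y)\ge\varphi_k(y_{if}+m(y))\ge\rho\,\big(U^y_{if}(y)-(1-q)y_{if}\big).$$
Sum over $i$ and $f$ using $\sum_fw_fy_{if}\le\delta$, and conclude as in Theorem 2. ∎

By Theorem 1, the coefficient $\rho_k(q)$ is optimal for files of size $k$. The additive term cannot be removed in general. Indeed, $\rho_1(q)=(1-e^{-q})/q$ [10] tends to $1$ as $q\to0$, whereas the following holds.

**Proposition 2.** There is an $\eta_0>0$ such that, for every $q>0$, the ratio $1-\eta_0$ is NP-hard to achieve with $K_f=C=B_{ij}=1$ and contact probabilities at most $q$.

*Proof.* See Appendix D. ∎

### B. Files with Many Segments

The following estimate underlies both Proposition 1 and Theorem 3(b).

**Lemma 6.** There is an absolute constant $c_0\ge1$ with the following property. Let $a,m\ge0$, $t=a+m>0$, $\beta=m/t$ and $\kappa\in[0,1]$. Let $Y$ be an independent sum of Bernoulli variables (possibly constant) and a Poisson variable, with mean $t$ and variance at most $\kappa a+m+1$. Put
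$$\Delta=\sqrt{\kappa(1-\beta)+\beta}-s\beta\quad\text{if }k/2\le t\le2k,\qquad\Delta=0\quad\text{otherwise}.$$
Then
$$\mathbb E\min(k,Y)\ge\Big(1-\frac\Delta{\sqrt{2\pi k}}-\frac{c_0}k\Big)\Psi_k(a,m).$$

*Proof.* See Appendix B. ∎

To remove the own-cache term, we store a few segments of each of the most valuable files at every user. This costs little capacity and makes rounding nearly harmless for those files. For the remaining files, the error caused by the own cache is small relative to OPT.

*Proof of Theorem 3(b).* Put $\mu=-\ln(1-q)$, $\tau=K^{2/3}$ and $b_0=\lceil\ln K\rceil$. We may assume that $K$ is large enough, depending on $q$, that
$$K\ge2c_0,\qquad b_0\le\tau,\qquad\frac{(1+\mu)\mu^{b_0}}{(b_0+1)!}\le\frac1K.$$
Call the first $n_0=\min(N_{file},\lfloor C/\tau\rfloor)$ files *head files*. Run Algorithm 1 with $\varepsilon=1/K$ and
$$P'=\{y\in P:\ y_{jf}\ge b_0\text{ for all }j\text{ and all }f\le n_0\}.$$
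Let $L$ contain all users for head files, and let $L=\{i\}$ for the other files.

*Step 1: the cost of the restriction.* Let $x^\circ\in P$ have entries $\tau$ on head files and $0$ elsewhere. For an optimal placement $x^\star$, the point $x'=(1-b_0/\tau)x^\star+(b_0/\tau)x^\circ$ lies in $P'$. By Lemma 3, $U^y(x')\ge(1-b_0/\tau)\mathrm{OPT}$ for every $y$. So Lemma 5 gives an iterate $y$ with
$$U^y(y)\ge(1-b_0/\tau-1/K)\,\mathrm{OPT}.\tag{5}$$

*Step 2: head files.* Let $S=X_{if}+\sum_{j\ne i}\min(W_{ij},b_0)$, so that $R_{if}(y)\ge\mathbb E\min(K_f,S)$. Let $S_j$ be $S$ without the term of user $j$, and put $\pi_j=\Pr[S_j<K_f]$. By (3),
$$U^y_{if}(y)\le\mathbb E\min\Big(K_f,X_{if}+\sum_{j\ne i}W_{ij}\Big)\le\mathbb E\min(K_f,S)+\sum_{j\ne i}\pi_j\,\mathbb E(W_{ij}-b_0)_+.$$
At most $\min(K_f,S)$ users $j\ne i$ have both $W_{ij}\ge1$ and $S_j<K_f$. Hence $\sum_{j\ne i}\pi_j\Pr[W_{ij}\ge1]\le\mathbb E\min(K_f,S)$. Moreover,
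$$\mathbb E(W_{ij}-b_0)_+\le\mathbb E\binom{W_{ij}}{b_0+1}=\frac{\mu_{ij}^{b_0+1}}{(b_0+1)!},\qquad\Pr[W_{ij}\ge1]\ge\frac{\mu_{ij}}{1+\mu}.$$
Together these give $U^y_{if}(y)\le(1+1/K)R_{if}(y)$.

*Step 3: other files.* By (4), we may apply Lemma 6 to $Y=X_{if}+\mathrm{Poi}(m)$ with $\kappa=0$, $k=K_f$, $a=y_{if}$ and $m=m(y)$. The case $a=m=0$ is trivial. We have
$$\sqrt\beta-s\beta\le(1-s)+\sqrt\beta\,(1-\beta),\qquad(1-\beta)\Psi_k(a,m)\le a.$$
Put $Q_i=\min(K,\sum_{j\ne i}\mu_{ij})$. If $t\ge k/2$, then $\beta\le\min(1,2m/k)$. Since $m\le\sum_{j\ne i}\mu_{ij}$, this gives $\sqrt{\beta/(2\pi k)}\le\sqrt{Q_i}/K$. Summing over all pairs, including those of Step 2, we obtain
$$R(y)\ge\Big(1-\frac{1-s}{\sqrt{2\pi K}}-\frac{c_0}K\Big)U^y(y)-\frac1{KN_u}\sum_io_i\sqrt{Q_i},\qquad o_i=\sum_{f>n_0}w_fy_{if}.\tag{6}$$

*Step 4: the last term of (6).* It vanishes if $n_0=N_{file}$. Otherwise $C/\tau<n_0+1\le C$. Put $\Omega=\sum_{f\le n_0+1}w_f$. Then $o_i\le Cw_{n_0+1}\le\tau\Omega$. Also $o_i\le\delta\le\mathrm{OPT}$, so $o_i\le\sqrt{\tau\Omega\,\mathrm{OPT}}$.

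Storing one segment of each of the first $n_0+1$ files at every user is feasible. By Lemma 1(b), this placement shows that
$$\mathrm{OPT}\ge\frac\Omega{N_u}\sum_i\varphi_K\Big(\sum_{j\ne i}\Pr[W_{ij}\ge1]\Big)\ge\frac\Omega{2(1+\mu)N_u}\sum_iQ_i.$$
By Cauchy–Schwarz, the last term of (6) is at most $\sqrt{2(1+\mu)\tau}\,\mathrm{OPT}/K=O_q(K^{-2/3})\,\mathrm{OPT}$. Combining (5), (6) and Lemma 2 completes the proof. ∎

Theorems 1–3 and Proposition 1 yield the following.

**Corollary 1.** Fix $q\in(0,1]$, and consider the instances with all $K_f\ge K$ and contact probabilities at most $q$. Suppose that $q\ge2\sqrt2-2$, or restrict to $B_{ij}=1$. Unless P = NP, the supremum of the ratios achievable in polynomial time is
$$1-\frac{1-\sqrt{1-q}+o(1)}{\sqrt{2\pi K}}\qquad(K\to\infty).$$

## V. Numerical Results

For $k=1$ and $a<1$, we have $\Psi_1(a,m)=a+(1-a)\psi\big(m/((1-a)q)\big)$, where $\psi$ interpolates $n\mapsto1-(1-q)^n$ linearly. Minimizing over its breakpoints gives
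$$r_1(q)=\inf_{0<z\le1,\ n\ge1}\frac{1-ze^{-znq}}{1-z(1-q)^n}.$$

The table lists numerical values of the constants, rounded to two decimals. No proof depends on them. The first row is also the earlier guarantee, which does not improve as $q$ decreases. The last two columns are coefficients of $1/\sqrt{2\pi K}$ in the loss.

| $q$ | $r_1(q)$ | $\rho_1(q)$ | $\rho_3(q)$ | $c(q)$ | $1-\sqrt{1-q}$ |
|---|---|---|---|---|---|
| 1 | 0.63 | 0.63 | 0.78 | 1.00 | 1.00 |
| 0.9 | 0.66 | 0.66 | 0.81 | 0.68 | 0.68 |
| 0.75 | 0.70 | 0.70 | 0.86 | 0.52 | 0.50 |
| 0.5 | 0.77 | 0.79 | 0.91 | 0.44 | 0.29 |
| 0.25 | 0.83 | 0.88 | 0.96 | 0.42 | 0.13 |

## VI. Conclusions

When contact probabilities are bounded away from one, coded D2D cache placement can be approximated better than the multi-coverage ratio. Corollary 1 gives the optimal loss to leading order in two regimes. Two gaps remain. For larger contact capacities and $q<2\sqrt2-2$, we know only that the loss coefficient lies between $1-\sqrt{1-q}$ and $c(q)$. For a fixed file size $k$ and $q<1$, we know only that the best purely multiplicative ratio lies between $r_k(q)$ and $\rho_k(q)$.

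## Appendix

### A. Proof of Theorem 1

We use three published facts.

1. For some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $(V,E)$ from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic [13]. Call these YES and NO instances.
2. Consider the game in which one prover properly colors a random edge, a second prover colors a random endpoint of it, and they win if they agree. On NO instances its value is at most $1-\eta/2$. By parallel repetition [14], the $\ell$-fold game then has value at most $\nu_\ell$, where $\nu_\ell\to0$ independently of the graph.
3. The total variation distance between $\mathrm{Bin}(S,p)$ and $\mathrm{Poi}(Sp)$ is at most $p$ [18].

*Construction.* Choose $n$ with $\varphi_k(nq)\le(\rho_k(q)+\varepsilon/2)H_k(0,n)$. The constants $\xi,d,\Lambda,\ell$ are chosen at the end, with $n\le d\le5^\ell$.

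The files are indexed by $\{1,\dots,C\}\times S_3^\ell$, where $S_3$ is the group of color permutations. They have size $k$ and are equally popular, so $\delta=6^{-\ell}/k$. There are two kinds of users.

- A *helper* is a pair $(e,\sigma)$. Here $e\in E^\ell$, and $\sigma$ is one of the $6^\ell$ tuples consisting of a proper coloring of each edge of $e$.
- A *requester* is a tuple $(v,e_1,\dots,e_d,\omega)$. Here $v\in V^\ell$, and $e_1,\dots,e_d\in E^\ell$ are distinct and coordinatewise incident with $v$. The map $\omega$ assigns an $n$-subset of $\{1,\dots,d\}$ to each element of $\{1,2,3\}^\ell$.

This requester and helper $(e_l,\sigma)$ meet with probability $q$ if $l\in\omega(\sigma|_v)$. No other pairs meet. Replicate all requesters equally until helpers form at most a $\xi$ fraction of the users. Every user has a cache of size $C$ and issues requests. The construction has polynomial size, and $kg$ is the average of $h_{if}$ over users and files.

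*YES instances.* Fix a proper coloring of the graph. For each helper $(e,\sigma)$, exactly one $\pi\in S_3^\ell$ maps the induced coloring of $e$ to $\sigma$. Let that helper store one segment of each of the $C$ files indexed by $\pi$.

For any file, its $d$ holders at $e_1,\dots,e_d$ induce the same coloring of $v$. So every requester can meet exactly $n$ of them, and
$$k\,\mathrm{OPT}\ge(1-\xi)H_k(0,n).\tag{7}$$

*NO instances.* Fix any placement. Let $\mathcal L_f(e)$ be the set of $\sigma$ such that helper $(e,\sigma)$ stores a segment of $f$. Choose $f$ and $(v,e_1,\dots,e_d)$ uniformly. Let $S$ count the segments of $f$ at all helpers $(e_l,\sigma)$ with $l\le d$. These helpers store at most $dC6^\ell$ segments in total, so $\mathbb ES\le d$.

Call the choice *bad* if, for some $l\ne l'$, a member of $\mathcal L_f(e_l)$ and a member of $\mathcal L_f(e_{l'})$ agree on $v$. We claim that
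$$\Pr[\text{bad}]\le d/\Lambda+d^2\Lambda^2\nu_\ell.$$
The first term bounds $\Pr[S>\Lambda]$. For the second, fix $f,l,l'$. Let $p$ be the probability that these two lists have size at most $\Lambda$ and contain members that agree on $v$.

Let the first prover answer $e$ with a random member of $\mathcal L_f(e)$. Let the second, given $v$, choose a random incident $e'$ and answer with the restriction of a random member of $\mathcal L_f(e')$. Empty lists give arbitrary answers. By regularity, and since $\Pr[e\ne e']\ge1/2$, they win with probability at least $p/(2\Lambda^2)$. Thus $p\le2\Lambda^2\nu_\ell$, and a union bound proves the claim.

Fix a choice that is not bad, and choose $\omega$ uniformly. For each coloring $\gamma$ of $v$, let $S_\gamma$ count the segments of $f$ at helpers $(e_l,\sigma)$ with $\sigma|_v=\gamma$. All these segments belong to a single index $l$. So the number held by helpers that the requester can meet is
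$$N=\sum_\gamma S_\gamma\,\mathrm{Ber}(n/d),$$
with independent Bernoulli variables and $\sum_\gamma S_\gamma=S$.

Ignore the requester's own cache for now. By Lemma 1(a), its value of $h_{if}$ is at most $H_k(0,N)$. This is concave in $N$, since its increments are $q\Pr[\mathrm{Bin}(N,q)<k]$. Lemma 1(a) and Fact 3 give
$$\mathbb E_\omega H_k(0,N)\le\mathbb E\min\big(k,\mathrm{Bin}(S,qn/d)\big)\le\varphi_k(Sqn/d)+kn/d.$$
Own caches add at most $6^{-\ell}$ on average, and the requests of helpers add at most $k\xi$. By Jensen's inequality,
$$k\,\mathrm{OPT}\le\varphi_k(nq)+6^{-\ell}+k\big(\xi+n/d+d/\Lambda+d^2\Lambda^2\nu_\ell\big).\tag{8}$$

Choose $\xi$ small, and then $d$, $\Lambda$ and $\ell$ large, in this order. The error terms in (7) and (8), and also $\delta/\varepsilon$, become arbitrarily small. An algorithm with the stated guarantee would then exceed the bound (8) by a constant on YES instances. Since $g$ can be evaluated in polynomial time, it would distinguish the two cases. ∎

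### B. Proof of Lemma 6

Let $Z$ be standard normal. Goldstein [17] proved that, for independent centered variables $\xi_j$ with total variance $\sigma^2>0$, the Wasserstein distance between $\sum\xi_j$ and $\sigma Z$ is at most $\sum\mathbb E|\xi_j|^3/\sigma^2$. For centered Bernoulli variables this bound is at most $1$. Poisson summands follow by taking limits. So every sum $Y$ of the type in the lemma satisfies
$$\Big|\mathbb E\min(k,Y)-\mathbb E\min\big(k,\mathbb EY+\sqrt{\mathrm{Var}\,Y}\,Z\big)\Big|\le1.\tag{9}$$

Put $\sigma^2=\mathrm{Var}\,Y\le t$ and $\vartheta=\min(k,t)\ge\Psi_k(a,m)$. Note that $0\le\Delta\le1$. If $\sigma=0$, then $\mathbb E\min(k,Y)=\vartheta$ and we are done.

Suppose that $t\notin[k/2,2k]$. The inequality $(x-d)_+\le x^2/(4d)$, valid for $d>0$, gives
$$\vartheta-\mathbb E\min(k,Y)\le\frac t{4|k-t|}\le\frac\vartheta{2k},$$
which suffices.

Now let $t\in[k/2,2k]$. Put $z=(k-t)/\sigma$, $u=\Pr[Z\le z]$ and $I=e^{-z^2/2}/\sqrt{2\pi}$. Then $I=-\mathbb E[Z\mathbf 1\{Z\le z\}]$, so $I^2\le u$ by Cauchy–Schwarz. By (9),
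$$\mathbb E\min(k,Y)\ge(1-u)k+ut-\sigma I-1.\tag{10}$$

We construct a matching certificate. For $A,N\in\mathbb N$, put $M=qN$ and
$$G=(1-u)k+u(A+M)-H_k(A,N).$$
Since $H_k(A,N)\le\min(k,A+M)$, we have $G\ge u(M-k)_+$.

The variance of $\mathrm{Bin}(N,q)$ is $s^2M$. Apply (9) together with $\min(k,x)\le k\mathbf 1\{Z>z\}+x\mathbf 1\{Z\le z\}$. This gives
$$G\ge sI\sqrt M-1\ge sI\min(M,k)/\sqrt k-1.$$

Let $\zeta=sI/(u\sqrt k)$. If $\zeta\le1$, combine the two lower bounds on $G$ with weights $\zeta$ and $1-\zeta$ to obtain
$$G\ge(1-\zeta)\frac{sIM}{\sqrt k}-1\ge\frac{sIM}{\sqrt k}-\frac Mk-1.$$
The last step uses $I^2\le u$. If $\zeta>1$, the same inequalities hold because $G\ge0$. We have obtained a certificate, and since $m\le2k$,
$$\Psi_k(a,m)\le(1-u)k+ut-sIm/\sqrt k+3.\tag{11}$$

The variance assumption gives $\sigma\le\sqrt t\sqrt{\kappa(1-\beta)+\beta}+1$. Therefore
$$\sigma-sm/\sqrt k\le\sqrt k\,\Delta+2|t-k|/\sqrt k+1.$$
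Also $I|t-k|=\sigma|z|I\le\sqrt{2k}$, and hence $Ik\le\vartheta/\sqrt{2\pi}+\sqrt{2k}$. Subtracting (10) from (11), and using $\vartheta\ge k/2$, we get
$$\Psi_k(a,m)-\mathbb E\min(k,Y)\le I\sqrt k\,\Delta+O(1)\le\vartheta\Big(\frac\Delta{\sqrt{2\pi k}}+O(1/k)\Big).$$

If the left side is negative, there is nothing to prove. Otherwise Lemma 1(b) gives $\Psi_k(a,m)\ge\varphi_k(t)\ge\alpha_k\vartheta$. Then $\vartheta\le(1+O(k^{-1/2}))\Psi_k(a,m)$, and the lemma follows. ∎

### C. Proof of Proposition 1

*Order of the constants.* Take $b=\theta=0$ and $m=nq$. Since $\Psi_k(0,nq)\ge H_k(0,n)$, we get $r_k\le\rho_k$.

For general $(b,\theta,m)$, put $a=b+(b+1)\theta$ and $t=a+m$. By Lemma 1(b), the quotient defining $r_k$ is at least $\varphi_k(t)/\min(k,t)\ge\alpha_k$.

*Strictness for $q<1$.* The last inequality is strict for $t\ne k$, and uniformly so outside $[k/2,2k]$. The parameters with $t\in[k/2,2k]$ form a compact set on which the quotient is continuous. It therefore suffices to treat $t=k$.

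If $a=0$, take the line through the points $(qN,H_k(0,N))$ for $N=\lfloor k/q\rfloor$ and $N=\lfloor k/q\rfloor+1$. By concavity, this line plus $A$ is a certificate. Both values of $H_k$ are below $k$, so $\Psi_k(0,k)<k$.

If $a>0$, the sum in the numerator contains a Bernoulli variable with some mean $p\in(0,1]$. By Lemma 1(b), the numerator is at least
$$\mathbb E\min(k,\mathrm{Ber}(p)+\mathrm{Poi}(k-p))>\varphi_k(k).$$
The inequality is strict because $\mathrm{Poi}(k-p)=k-1$ has positive probability, and on this event $\mathrm{Ber}(p)$ gains $p$ while $\mathrm{Poi}(p)$ gains $1-e^{-p}$. In both cases the quotient exceeds $\alpha_k$.

*Estimate for $r_k$.* Let $\gamma=\sqrt2-1$, so that $1-\gamma^2=2\gamma$. From $(\theta-\gamma)^2\ge0$ we get $\theta(1-\theta)\le\gamma^2(1+\theta)$. The sum in the numerator thus has variance at most $\gamma^2(a+1)+m$, and Lemma 6 applies with $\kappa=\gamma^2$.

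With $x=\sqrt{\gamma^2+2\gamma\beta}\in[\gamma,1]$, we have $\Delta\le x-s(x^2-\gamma^2)/(2\gamma)$. If $s\le\gamma$, which means $q\ge2\sqrt2-2$, the maximum is $1-s$, attained at $x=1$. Otherwise it is $\frac\gamma2(s+1/s)$, attained at $x=\gamma/s$. Hence $\Delta\le c(q)$.

*Estimate for $\rho_k$.* Lemma 6 with $a=0$ and $Y=\mathrm{Poi}(nq)$ gives the lower bound. For the upper bound, take $n=\lceil k/q\rceil$, so that $k\le nq<k+1$. By (9),
$$\varphi_k(nq)=k-\sqrt{k/(2\pi)}+O(1),\qquad H_k(0,n)=k-s\sqrt{k/(2\pi)}+O(1).$$
Their quotient is $1-(1-s)/\sqrt{2\pi k}+O(1/k)$. ∎

### D. Proof of Proposition 2

For some $\eta\in(0,1)$, Max-Cut on cubic graphs is NP-hard to approximate within $1-\eta$ [19]. Put $\nu=\eta/2$. Replace each vertex by $d$ users, where $\nu/(3d)\le q$. Let users of adjacent vertices meet with probability $\nu/(3d)$, and take two equally popular files.

We may assume that all caches are full, so a placement is a cut of the enlarged graph. If it cuts a fraction $x$ of the edges, the Bonferroni inequalities give
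$$\tfrac12+\tfrac12(\nu x-\nu^2/2)\le g\le\tfrac12+\tfrac12\nu x.$$
The fraction $x$ is multilinear in the proportions of each vertex's users that store the first file. Rounding these proportions one at a time gives a cut of the original graph with fraction at least $x$.

Let $x^\star\ge1/2$ be the optimal cut fraction, and put $\eta_0=\eta^2/16$. A placement with $g\ge(1-\eta_0)\mathrm{OPT}$ has
$$x\ge x^\star-\nu/2-2\eta_0/\nu=x^\star-\eta/2\ge(1-\eta)x^\star.\qquad∎$$
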